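\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbf}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Dc}{\Delta_{\mathrm c}}
\newcommand{\Dd}{\Delta_{\mathrm d}}
\allowdisplaybreaks

\begin{document}
\title{The Price of Distributed Encoding in the Information Bottleneck}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the distributed Information Bottleneck problem, $K$ views that are conditionally independent given a target $Y$ are compressed by separate encoders, with the aim of retaining information about $Y$. We determine how much more could be retained if the views were compressed jointly at the same total rate $R$. For targets with $N$ values, all $K\geq2$ and all $0<R\leq N$ nats, the worst-case ratio of centralized to distributed relevance is within universal constant factors of
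\[
\Big[\frac NR\Big(K+\log\frac NR\Big)\Big]^{1-1/K}.
\]
The lower bound applies to codes of every blocklength. The upper bound holds even if only the best single view is encoded. In particular, the ratio is of order $\sqrt N$ for two views at rate $\log N$, and it is unbounded as $R\to0$ even for a binary target. For the vector Gaussian model, the worst-case ratio over all dimensions is exactly $K$ at every rate.
\end{abstract}

\section{Introduction}

A useful representation of data keeps what is needed for prediction and little else. The Information Bottleneck (IB) method~\cite{TPB99} makes this precise. Given an observation $X$ and a target $Y$, it seeks a representation $U$ of $X$ with large \emph{relevance} $I(U;Y)$ and small \emph{complexity} $I(U;X)$.

Data often come as several views $X_1,\ldots,X_K$, each with its own encoder. Estella Aguerri and Zaidi~\cite{EZ21} extended the IB method to this situation, for views that are independent given $Y$. Building on the solution of the CEO problem under logarithmic loss by Courtade and Weissman~\cite{CW14}, they characterized the optimal tradeoff for discrete and vector Gaussian sources and gave algorithms for it. Their experiments use the centralized IB curve as an upper benchmark. Since their characterization is exact, no better distributed code exists, and the remaining question is what the separation of the encoders costs. The characterization does not answer this, because it expresses the two curves as two different optimization problems.

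The corresponding \emph{rate loss} in the CEO problem~\cite{BZV96} has mostly been studied under Gaussian observation noise and squared error. It is known exactly for Gaussian sources~\cite{O98}, and it is bounded for other sources in~\cite{EG19,AKG22}. The last of these works suggests the worst case as a topic for further study. For logarithmic loss, asymptotics as the rate and the number of encoders grow are given in~\cite{SV21}. We know of no earlier determination of the worst-case gap for discrete sources.

The closest quantitative results come from communication complexity. For $K$ independent subsets of an $N$-element set, the worst-case cost of deciding disjointness is about $\sqrt N$ bits when $K=2$~\cite{BFS86}, and $\tilde\Theta(N^{1-1/K}+K)$ bits in general~\cite{DOR21}. Finding an intersection of entropy $H$ costs $\tilde\Theta(N^{1-1/K}(H+1)^{1/K}+K)$ bits~\cite{OR23}. These results concern one particular task and hide logarithmic factors. We show that the same power law governs the IB problem, where both the source and the centralized encoder are arbitrary, and we identify the logarithmic factor.

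\subsection{Example: Intersecting Shortlists}\label{sec:example}

Let $Y$ be uniform over $N$ labels. Each view is a list of $m$ labels. It has $Y$ in a uniformly random position and independent uniform labels elsewhere, and the lists are drawn independently given $Y$. If $m$ is well below $N^{1-1/K}$, then $Y$ is usually the only label on all the lists. A centralized encoder can then describe $Y$ with $\log N$ nats. A separate encoder does not know which of its entries matters, and at most a fraction $1/m$ of its rate is useful. Thus, at rate $\log N$, joint encoding can retain almost all of $H(Y)$ while separate encoding retains almost nothing (Proposition~\ref{prop:list}).

\subsection{Main Contributions}

\begin{itemize}
\item In Section~\ref{sec:discrete}, we bound the centralized IB curve of every conditionally independent source by a multiple of the IB curve of its best view. The multiple depends only on $N/R$ and $K$. Nothing is assumed about the prior, the likelihood ratios or the sizes of the view alphabets. This is the main technical result.
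\item In the same section, we give sources on which no distributed code improves on this multiple by more than a constant factor. The two results determine the price of distributed encoding simultaneously in $N$, $K$ and $R\leq N$.
\item In Section~\ref{sec:gauss}, we show that the price is exactly $K$ for the vector Gaussian model of~\cite{EZ21}.
\end{itemize}

\subsection{Notation}

Logarithms are natural, $z_+=\max\{z,0\}$ and $\log_+z=(\log z)_+$. We write $\mc K=\{1,\ldots,K\}$, $X=(X_1,\ldots,X_K)$ and $X^k=(X_1,\ldots,X_k)$. The binary entropy function is $h$; recall that $h(z)\leq z\log(e/z)$. We put
\[
\phi(z)=z\log z-z+1\geq0,
\]
so that $D(P\|Q)=\E_Q\,\phi(dP/dQ)$. Finally, $\E[Z;\mc E]$ stands for $\E[Z\one_{\mc E}]$.

\section{Problem Formulation}

Except in the Gaussian model, a \emph{source} is a pmf on finite alphabets of the form
\begin{equation}\label{eq:ci}
P(y,x_1,\ldots,x_K)=\pi_y\prod_{k=1}^KP(x_k|y).
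\end{equation}
Symbols of probability zero are discarded. Encoder $k$ maps $n$ i.i.d.\ samples of $X_k$ to a message $J_k$ of rate $R_k$. The relevance of the code is $\frac1nI(Y^n;J_1,\ldots,J_K)$.

By \cite[Theorem 1]{EZ21} and \cite[Theorem 10]{CW14}, the closure of the set of achievable tuples $(\Delta,R_1,\ldots,R_K)$ consists of the nonnegative tuples such that
\begin{equation}\label{eq:region}
\Delta\leq\sum_{k\in\mc S}\big[R_k-I(X_k;U_k|Y,T)\big]+I(Y;U_{\mc S^c}|T)\qquad\text{for all }\mc S\subseteq\mc K,
\end{equation}
for some $T$ independent of $(X,Y)$ and some independently applied channels $P_{U_k|X_k,T}$. Let $\Dd(R)$ be the largest $\Delta$ in this region subject to $\sum_kR_k\leq R$. The centralized and single-view curves are
\[
\Dc(R)=\sup_{P_{U|X}:\,I(X;U)\leq R}I(Y;U),\qquad
\Delta_k(R)=\sup_{P_{U|X_k}:\,I(X_k;U)\leq R}I(Y;U).
\]
They satisfy $\max_k\Delta_k(R)\leq\Dd(R)\leq\Dc(R)\leq R$. Erasing a representation independently at random scales its complexity and its relevance by the same factor, so
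\begin{equation}\label{eq:scale}
\Delta_k(\rho)\leq\max\{1,\rho/R\}\,\Delta_k(R)\qquad\text{for all }\rho\geq0.
\end{equation}

\begin{definition}
The \emph{price of distributed encoding} $\Pi(N,K,R)$ is the supremum of $\Dc(R)/\Dd(R)$ over all sources with $K$ views, $|\mc Y|\leq N$ and $I(X;Y)>0$.
\end{definition}

\section{Centralized versus Distributed Tradeoffs}

\subsection{The Price for Discrete Sources}\label{sec:discrete}

\begin{theorem}\label{th:main}
Let $N,K\geq2$ and $0<R\leq N$, and put
\[
\Gamma=\Big[\frac NR\Big(K+\log\frac NR\Big)\Big]^{1-1/K}.
\]
\begin{enumerate}
\item[(a)] Every source with $|\mc Y|\leq N$ satisfies
\[
\Dc(R)\leq4\cdot10^5\,\Gamma\,\max_k\Delta_k(R).
\]
\item[(b)] There is a source with $|\mc Y|=N$ and $\Dc(R)>0$ such that
\[
\Dd(R')\leq\frac{1200}{\Gamma}\,\frac{R'}{R}\,\Dc(R)\qquad\text{for all }R'>0.
\]
\end{enumerate}
Consequently, $\Gamma/1200\leq\Pi(N,K,R)\leq4\cdot10^5\,\Gamma$.
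\end{theorem}
\begin{proof}
See Section~\ref{pf:upper} for (a) and Section~\ref{pf:lower} for (b).
\end{proof}

Some special cases are listed below.
\begin{center}
\begin{tabular}{ll}
\hline
Regime & Order of $\Pi(N,K,R)$\\
\hline
$R=\log N$, $K\leq\log N$ & $N^{1-1/K}$\\
$R=1$, $K\leq\log N$ & $(N\log N)^{1-1/K}$\\
$N=2$, $K$ fixed, $R\to0$ & $(R^{-1}\log R^{-1})^{1-1/K}$\\
$K\geq\log(N/R)$ & $KN/R$\\
\hline
\end{tabular}
\end{center}

\begin{remark}
Part (a) uses a single encoder, whereas part (b) allows all distributed codes. Hence combining views, binning and time sharing improve the worst-case guarantee by at most a constant factor. Part (b) also bounds the rate loss: on that source, separate encoders need sum rate at least $\Gamma R/1200$ to reach $\Dc(R)$.
\end{remark}

\begin{remark}
The constants have not been optimized. The range $R\leq N$ extends exponentially beyond $H(Y)\leq\log N$. For $R>N$, Lemma~\ref{lem:single}(a) below, applied at rate $N$, gives $\Pi\leq8K$. We do not determine the dependence on $K$ in that range.
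\end{remark}

\begin{remark}
The methods of~\cite{EZ21} can be run on data that violate~\eqref{eq:ci}, but then no bound in terms of $N$, $K$ and $R$ is possible. The standard index problem shows this. Let $X_1$ be uniform on $\{0,1\}^m$, let $X_2$ be an independent uniform position, and let $Y$ be the bit of $X_1$ in that position. Then $\Dc(R)=\min\{R,\log2\}$. For separate encoders, Shearer's inequality gives $I(Y^n;J_1,J_2)\leq I(Y^n;J_1|X_2^n)\leq nR/m$.
\end{remark}

The sources used for part (b) have one dominant label. The next statement shows that the gap also occurs with a uniform target, and that it can amount to almost all of $H(Y)$.

\begin{proposition}\label{prop:list}
For $m\geq2$, the source of Section~\ref{sec:example} satisfies
\[
\Dd(R)\leq\frac Rm\quad\text{for all }R,\qquad
\Dc(\log N)\geq\Big(1-\frac{m^K}{N^{K-1}}\Big)\log N-\log2.
\]
\end{proposition}
\begin{proof}
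See Section~\ref{pf:list}.
\end{proof}

\subsection{The Price for the Vector Gaussian Model}\label{sec:gauss}

Let $\mb X_k=\mb H_k\mb Y+\mb N_k$, where $\mb Y,\mb N_1,\ldots,\mb N_K$ are independent complex Gaussian vectors. After whitening, their covariances are identity matrices. By \cite[Theorem 2]{EZ21}, the region~\eqref{eq:region} becomes the union, over $\mb0\preceq\mb\Omega_k\preceq\mb I$, of the tuples with
\begin{equation}\label{eq:gregion}
\Delta\leq\sum_{k\in\mc S}\big(R_k+\log|\mb I-\mb\Omega_k|\big)+\log\Big|\mb I+\sum_{k\in\mc S^c}\mb H_k^\dagger\mb\Omega_k\mb H_k\Big|\qquad\text{for all }\mc S\subseteq\mc K.
\end{equation}
Its one-encoder case is the Gaussian IB curve~\cite{CGTW05}, which gives $\Dc$ and each $\Delta_k$.

\begin{theorem}\label{th:gauss}
In the vector Gaussian model, $\Dc(R)\leq\sum_k\Delta_k(R)\leq K\Dd(R)$. For every $R>0$, the supremum of $\Dc(R)/\Dd(R)$ over all dimensions and all matrices $\mb H_k$, not all zero, equals $K$.
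\end{theorem}
\begin{proof}
See Section~\ref{pf:gauss}.
\end{proof}

\begin{remark}
Under~\eqref{eq:ci}, mutual information is subadditive: $I(X;Y)\leq\sum_kI(X_k;Y)$. For Gaussian views, this property survives a complexity constraint. For discrete views, Theorem~\ref{th:main} shows that it fails by an unbounded factor, already when $K=2$.
\end{remark}

\section{Proofs}

\subsection{Proof of Theorem~\ref{th:main}(a)}\label{pf:upper}

Here and in Section~\ref{pf:lower}, let
\[
A=N/R\geq1,\qquad L=K+\log A\geq2,\qquad M=AL,\qquad\tau=M^{1/K}.
\]
Then $\Gamma=M/\tau=\tau^{K-1}$ and $\log M\leq2L$. Also let
\[
\delta=\max_k\Delta_k(R),\qquad\ell_{k,y}(x_k)=\frac{P(x_k|y)}{P(x_k)},\qquad Q=\prod_kP_{X_k},\qquad\mc B=\Big\{y:\pi_y\geq\frac1{4N}\Big\}.
\]

The plan is to let one encoder run the centralized encoder on its own view together with independent dummy copies of the other views. Lemmas~\ref{lem:hybrid} and~\ref{lem:sim} show that this loses a factor of about $\tau^{K-1}$ when the likelihood ratios are at most about $\tau$. Lemma~\ref{lem:single} controls larger likelihood ratios, which a single view can report cheaply. The simulated inputs follow $Q$ rather than $P_X$, and this could raise the complexity. Lemma~\ref{lem:overlap} shows that the inputs responsible can be discarded.

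Embedding one input among simulated ones is a standard device in information complexity~\cite{BJKS04,BGMNW16}. Those works use the cut-and-paste property of communication protocols. A centralized encoder does not have this property, and Lemma~\ref{lem:hybrid} takes its place.

\subsubsection{What one view can report}

The first lemma quantizes likelihood ratios label by label; see~\cite{BNOP21} for related quantizers.

\begin{lemma}\label{lem:single}
For every $k$ and every $t\geq e^2$:
\begin{enumerate}
\item[(a)] $I(X_k;Y)\leq8A\delta$;
\item[(b)] $\E_P\big[\log_+(\ell_{k,Y}(X_k)/t)\big]\leq4L\delta+4A\delta/t$;
\item[(c)] $\E_P\big[\log_+(\ell_{k,Y}(X_k)/t);\,Y\in\mc B\big]\leq8L\delta+32(A\delta/t)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\ell_y=\ell_{k,y}(X_k)$. For each $y$, let $V_y$ be a function of $X_k$. Applying~\eqref{eq:scale} to the representation $(V_y)_{y\in\mc Y}$, and using data processing for each $y$, gives
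\begin{equation}\label{eq:labelwise}
\sum_y\pi_yD(P_{V_y|Y=y}\|P_{V_y})\leq\delta\max\Big\{1,\frac1R\sum_yH(V_y)\Big\}.
\end{equation}
The likelihood ratio in the $y$-th divergence is $\E[\ell_y|V_y]$. We also use that a nonnegative integer variable with mean $\mu$ has entropy at most $\log(1+\mu)+\mu\log(1+1/\mu)\leq2\sqrt\mu$.

For (a), put $D_y=\E\phi(\ell_y)$, so that $I(X_k;Y)=\sum_y\pi_yD_y$. Take
\[
V_y=\big(\one\{\ell_y>1\},\lfloor2\phi(\ell_y)/D_y\rfloor\big),
\]
or a constant if $D_y=0$. Then $H(V_y)\leq\log2+2\sqrt2<4$. Each value of $V_y$ confines $\ell_y$ to an interval on which $\phi$ varies by at most $D_y/2$. Hence $\E\phi(\E[\ell_y|V_y])\geq D_y/2$, and~\eqref{eq:labelwise} gives (a).

For (b) and (c), we first treat the far tail. Put $u_0=e^{4L}$ and $V_y=\lfloor\log\ell_y\rfloor\one\{\ell_y\geq u_0\}$. Since $\E\ell_y=1$, we have $\E V_y\leq(\log u_0)/u_0$, and so
\[
H(V_y)\leq4\sqrt Le^{-2L}\leq e^{-L}\leq1/A.
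\]
On $\{V_y=j\}$ with $j\geq1$, the likelihood ratio is at least $e^j$. As $\phi(z)\geq z(\log z-1)$, the $y$-th divergence is at least
\[
\E[(V_y-1)_+|Y=y]\geq\E[\log_+(\ell_y/u_0)|Y=y].
\]
Thus~\eqref{eq:labelwise} gives $\E_P\log_+(\ell_Y/u_0)\leq\delta$.

Next fix $\mc C\subseteq\mc Y$ and $u\geq e^2$. Put $\alpha_y=P(\ell_y\geq u|Y=y)$ and $\alpha(u)=\sum_{y\in\mc C}\pi_y\alpha_y$. Take $V_y=\one\{\ell_y\geq u\}$ for $y\in\mc C$, and a constant otherwise. For $y\in\mc C$ we have $P(V_y=1)\leq\alpha_y/u$, so
\[
H(V_y)\leq\frac{\alpha_y}u\log\frac{eu}{\alpha_y}\leq\frac{2\sqrt{\alpha_y}\log u}{u}.
\]
The $y$-th divergence is at least $\alpha_y(\log u-1)\geq\frac12\alpha_y\log u$. By~\eqref{eq:labelwise},
\[
\alpha(u)\leq\delta+\frac{4\delta}{uR}\sum_{y\in\mc C}\sqrt{\alpha_y}.
\]
For $\mc C=\mc Y$, this gives $\alpha(u)\leq\delta+4A\delta/u$. For $\mc C=\mc B$, the Cauchy--Schwarz inequality bounds the sum by $2N\sqrt{\alpha(u)}$, and therefore $\alpha(u)\leq2\delta+64(A\delta/u)^2$. Finally,
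\[
\E_P[\log_+(\ell_Y/t);Y\in\mc C]\leq\delta+\int_t^{\max\{t,u_0\}}\alpha(u)\frac{du}u,
\]
and $\int du/u\leq4L-2$ over this range. This proves (b) and (c).
\end{proof}

\subsubsection{An inequality for product measures}

Let $X\sim Q$, and let $U$ be the output of an arbitrary channel with input $X$. In Lemmas~\ref{lem:hybrid} and~\ref{lem:sim}, $\E$ refers to this joint law. Fix $t\geq e^2$ and put $B=e^Kt^{K-1}$. For a label $y$, write $\ell_k=\ell_{k,y}(X_k)$ and define
\begin{gather*}
\Lambda=\prod_{k=1}^K\ell_k,\qquad S_k=\sum_{j\leq k}\log_+\frac{\ell_j}t,\qquad w_k=\one\{S_k\leq K\}\prod_{j\leq k}\ell_j,\qquad w_0=1,\\
m_k=\E[\ell_k|U,X^{k-1}],\qquad g=\E[\Lambda|U],\qquad\sigma=\E[\Lambda S_K].
\end{gather*}
We add a subscript $y$ when the label varies. By~\eqref{eq:ci}, $\Lambda=dP_{X|Y=y}/dQ$, and hence $g=dP_{U|Y=y}/dQ_U$. The definitions give
\begin{equation}\label{eq:w}
w_{k-1}\leq B,\qquad w_k\leq w_{k-1}\ell_k,\qquad w_K\leq B\ell_k\qquad\text{for all }k\in\mc K.
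\end{equation}

\begin{lemma}\label{lem:hybrid}
For every label,
\begin{align}
\E(1-g)_+^2&\leq4K\sum_k\E[w_{k-1}\phi(m_k)]+\frac{2\sigma}K,\label{eq:low}\\
\E\phi(g)&\leq144KB\sum_k\E\phi(m_k)+7\sigma\log t.\label{eq:kl}
\end{align}
\end{lemma}

\begin{proof}
Put $a_k=\E[w_k|U]$ and $a=a_K\leq g$. We bound the deviations of $a$ below and above $1$, and then restore the truncated mass.

\emph{Deviations below $1$.} Let
\[
d_k=\E[w_{k-1}\ell_k-w_k|U]\geq0,\qquad\beta_k=\E[w_{k-1}(1-m_k)_+^2|U]^{1/2}.
\]
Since $w_{k-1}$ is a function of $X^{k-1}$, the Cauchy--Schwarz inequality gives
\[
a_k=\E[w_{k-1}m_k|U]-d_k\geq a_{k-1}-\beta_k\sqrt{a_{k-1}}-d_k.
\]
It follows that $\min\{a_k,1\}\geq\min\{a_{k-1},1\}-\beta_k-d_k$. Indeed, this is trivial if $\beta_k\geq1$, and otherwise $z-\beta_k\sqrt z\geq\min\{z,1\}-\beta_k$ for all $z\geq0$.

Summing over $k$ and using $(1-a)_+\leq1$, we get $(1-a)_+\leq\sum_k\beta_k+\min\{1,\sum_kd_k\}$. Hence
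\[
(1-a)_+^2\leq2K\sum_k\beta_k^2+2\sum_kd_k.
\]
By independence under $Q$,
\[
\sum_k\E d_k=1-\E w_K=\E[\Lambda;S_K>K]\leq\sigma/K.
\]
Since $(1-z)_+^2\leq2\phi(z)$, this proves~\eqref{eq:low} with $a$ in place of $g$, and therefore also for $g$.

\emph{Deviations above $1$.} Read fractions with denominator $m_k=0$ as zero; on that event $\ell_k=0$ almost surely. Conditioning on $(U,X^{k-1})$ for $k=K,\ldots,1$ in turn shows that $\E[\prod_k(\ell_k/m_k)|U]\leq1$.

Fix a value of $U$ for which $a>1$. Jensen's inequality, under the conditional law reweighted by $w_K/a$, gives
\[
\E\Big[\frac{w_K}a\log\frac a{\prod_km_k}\,\Big|\,U\Big]\leq\log\E\Big[\frac{w_K}{\prod_km_k}\,\Big|\,U\Big]\leq0.
\]
That is,
\begin{equation}\label{eq:chain}
a\log a\leq\sum_k\E[w_K\log m_k|U].
\end{equation}
For $0<\theta\leq1$ and $z>0$ we have
\begin{equation}\label{eq:elem}
\log z\leq\theta+\frac3\theta\,\frac{\phi(z)}z.
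\end{equation}
To check this, suppose $s=\log z>\theta$. By convexity, $\phi(z)/z=s-1+e^{-s}\geq\frac s\theta(\theta-1+e^{-\theta})\geq s\theta/3$.

By~\eqref{eq:w}, $\E[w_K\phi(m_k)/m_k|U]\leq B\,\E[\phi(m_k)|U]$. Put $\Phi=\sum_k\E[\phi(m_k)|U]$. Then \eqref{eq:chain} and \eqref{eq:elem} yield
\[
a\log a\leq K\theta a+3B\Phi/\theta.
\]
Choose $\theta=\min\{1,\log a\}/(2K)$. Since $s-1+e^{-s}\leq\min\{s,s^2\}$ for $s\geq0$, we obtain
\[
\phi(a)\leq a\log a\cdot\min\{1,\log a\}\leq12KB\Phi.
\]
For $a\leq1$ we have $\phi(a)\leq(1-a)^2$. Combining the two cases and using $w_{k-1}\leq B$,
\begin{equation}\label{eq:light}
\E\phi(a)\leq16KB\sum_k\E\phi(m_k)+\sigma.
\end{equation}

\emph{The truncated mass.} Write $g=a+b$, where $b=\E[\Lambda\one\{S_K>K\}|U]$. Convexity gives $\phi(a+b)\leq\phi(a)+b\log(a+b)$. If $a\leq\max\{2,b\}$, the last term is at most $b\log(2+2b)$. Otherwise it is at most $2a\log a\leq8\phi(a)$. Thus
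\[
\phi(g)\leq9\phi(a)+b\log(2+2b).
\]
The function $z\log(2+2z)$ is convex. On $\{S_K>K\}$,
\[
\log(2+2\Lambda)\leq\log4+K\log t+S_K\leq2S_K\log t.
\]
Jensen's inequality therefore gives $\E[b\log(2+2b)]\leq2\sigma\log t$. Together with~\eqref{eq:light} and $\log t\geq2$, this proves~\eqref{eq:kl}.
\end{proof}

\subsubsection{Simulation by one encoder}

\begin{lemma}\label{lem:sim}
If $I_Q(X;U)\leq\rho$, then for every $k$,
\[
\sum_y\pi_y\E\phi(m_{k,y})\leq\Delta_k(\rho),\qquad
\sum_y\pi_y\E[w_{k-1,y}\phi(m_{k,y})]\leq2\Delta_k(2B\rho).
\]
\end{lemma}

\begin{proof}
Encoder $k$ draws independent dummy views $\tilde X_j\sim P_{X_j}$ for $j\neq k$. It feeds them, with its own view $X_k$, to the channel, obtains an output $\tilde U$, and reports $V=(\tilde U,\tilde X^{k-1})$. Unconditionally, the channel input has law $Q$. Hence $I(X_k;V)=I_Q(X_k;U|X^{k-1})\leq\rho$. Moreover, $dP_{V|Y=y}/dP_V=m_{k,y}$. This proves the first bound.

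For the second bound, the encoder reports $n=\lceil B\rceil\leq2B$ copies of $V$ that are independent given $X_k$. Their complexity is at most $2B\rho$. To bound from below their divergence for a given label $y$, we process them by rejection sampling. Mark each copy independently with probability $w_{k-1,y}(\tilde X^{k-1})/B$. Keep the first marked copy, or output a failure symbol if there is none.

The marks are independent of $(X_k,Y)$, and each occurs with the same probability $\mu\leq1/B$. So a value $v$ is kept with probability $\gamma w_{k-1,y}(v)P(v|y)$ given $Y=y$, and with probability $\gamma w_{k-1,y}(v)P(v)$ unconditionally, where
\[
\gamma=\frac1B\sum_{i=0}^{n-1}(1-\mu)^i\geq1-\Big(1-\frac1B\Big)^n\geq\frac12.
\]
By data processing and $\phi\geq0$, the divergence of the $n$ copies is at least $\frac12\E[w_{k-1,y}\phi(m_{k,y})]$. Averaging over $y$ proves the second bound.
\end{proof}

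\subsubsection{Comparing $P_X$ with $Q$}

We first dispose of two cases. If $\tau\leq5\cdot10^4$ or $\delta=0$, then part (a) of the theorem follows from Lemma~\ref{lem:single}(a), because
\[
\Dc(R)\leq\sum_kI(X_k;Y)\leq8KA\delta\leq8\tau\Gamma\delta.
\]
If $1000\Gamma\delta>R$, it follows from $\Dc(R)\leq R$. From now on we assume
\begin{equation}\label{eq:assume}
\tau>5\cdot10^4,\qquad0<\epsilon:=\frac{1000\,\Gamma\delta}L\leq\frac RL.
\end{equation}
We have $L\leq K(1+\log\tau)$, $K^3\leq8^{K-1}$ and $8(1+\log\tau)^3\leq\tau$. Also $K^2e^K\leq30^{K-1}$ for all $K\geq2$. Hence
\begin{equation}\label{eq:num}
L^3\leq\Gamma,\qquad\text{and}\qquad K^2B\leq\kappa^{K-1}\Gamma\quad\text{when }t=\kappa\tau/30.
\end{equation}
Such a threshold satisfies $t\geq e^2$ whenever $\kappa\geq\tau^{-1/2}$.

\begin{lemma}\label{lem:overlap}
Let $\mc G=\{x:P_X(x)\geq Q(x)/8\}$. Under~\eqref{eq:assume}, $Q(\mc G^c)\leq\epsilon$.
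\end{lemma}

\begin{proof}
Suppose not; in particular, $\epsilon<1$. Let $F$ be the output of the binary channel that gives $0$ on $\mc G$, and gives $1$ with probability $\epsilon/Q(\mc G^c)$ on $\mc G^c$. Then
\[
Q(F=1)=\epsilon,\qquad P(F=1)\leq\epsilon/8,\qquad I_Q(X;F)\leq h(\epsilon).
\]
The labels with $P(F=1|Y=y)>\epsilon/2$ have prior mass at most $1/4$, by Markov's inequality. The labels outside $\mc B$ also have prior mass at most $1/4$. Every remaining label has $g_y\leq1/2$ on $\{F=1\}$, and thus $\E_Q(1-g_y)_+^2\geq\epsilon/4$.

Apply~\eqref{eq:low} to the channel $F$, with
\[
t=\kappa\tau/30,\qquad\kappa=\max\{\epsilon,1/M\}^{1/(2K)}\geq\tau^{-1/2},
\]
and sum over $y\in\mc B$ with weights $\pi_y$. By Lemma~\ref{lem:sim}, \eqref{eq:scale} and Lemma~\ref{lem:single}(c),
\begin{equation}\label{eq:contra}
\frac\epsilon8\leq(8K^2+16L)\delta+\frac{16K^2B\delta\,h(\epsilon)}R+64\Big(\frac{A\delta}t\Big)^2.
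\end{equation}

The first term is at most $16L^2\delta\leq0.016\,\epsilon$, by~\eqref{eq:num}.

For the second term, put $\eta=\epsilon L/R$. Then $\eta\leq1$ and $\eta\leq\epsilon M$, so
\[
\eta\kappa^{K-1}\leq\big(\eta\max\{\epsilon,1/M\}\big)^{1/4}\leq\epsilon^{1/4}.
\]
By~\eqref{eq:num} and $\epsilon^{1/4}\log(e/\epsilon)\leq2$, the second term is at most $0.016\,\eta\kappa^{K-1}h(\epsilon)\leq0.032\,\epsilon$.

Finally, $A\delta/t=0.03\,\epsilon/\kappa$ and $\kappa^2\geq\epsilon$, so the third term is at most $0.058\,\epsilon$. The three terms sum to at most $0.106\,\epsilon$, which contradicts~\eqref{eq:contra}.
\end{proof}

\subsubsection{Completion of the proof}

Let $W=P_{U|X}$ satisfy $I(X;U)\leq R$. Put $\epsilon_0=Q(\mc G^c)\leq\epsilon$ and $t=\tau/30$. Define $U'$ and $U''$ as follows. Both equal $U$ when $X\in\mc G$. Otherwise $U'$ is a new erasure symbol, and $U''=X$, written in a disjoint alphabet.

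Since $Q\leq8P_X$ on $\mc G$,
\[
I_Q(X;U')\leq h(\epsilon_0)+\E_Q\big[D(W(\cdot|X)\|P_U);\mc G\big]\leq h(\epsilon_0)+8R\leq11R.
\]
The last step uses $h(\epsilon_0)\leq\epsilon_0\log M+1/M\leq3R$, which follows from~\eqref{eq:assume}.

The variable $U$ can be generated from $U''$. Splitting each divergence according to whether $X\in\mc G$, and using $\phi\geq0$, we get
\begin{align}
I(Y;U)&\leq\sum_y\pi_yD(P_{U''|Y=y}\|Q_{U''})\nonumber\\
&\leq\sum_y\pi_yD(P_{U'|Y=y}\|Q_{U'})+\sum_y\pi_y\E_Q[\phi(\Lambda_y);\mc G^c].\label{eq:split}
\end{align}
Let $\bar\sigma=\sum_y\pi_y\sigma_y$. Apply~\eqref{eq:kl} and Lemma~\ref{lem:sim} to $U'$. By \eqref{eq:scale} and \eqref{eq:num}, the first sum in~\eqref{eq:split} is at most
\[
144K^2B\cdot11\delta+7\bar\sigma\log t\leq1584\,\Gamma\delta+7\bar\sigma\log t.
\]
For the second sum, note that $\phi(\Lambda_y)\leq1+\Lambda_y(K\log t+S_{K,y})$, that $P_X(\mc G^c)\leq\epsilon_0/8$, and that $K\log t\leq2L$. The sum is therefore at most
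\[
\epsilon_0(1+L/4)+\bar\sigma\leq L\epsilon+\bar\sigma=1000\,\Gamma\delta+\bar\sigma.
\]
Finally, Lemma~\ref{lem:single}(b) and~\eqref{eq:num} give
\[
8\bar\sigma\log t\leq16L\Big(4L\delta+\frac{120A\delta}\tau\Big)\leq1984\,\Gamma\delta.
\]
Hence $I(Y;U)\leq4568\,\Gamma\delta$, which proves part (a). \qed

\subsection{Proof of Theorem~\ref{th:main}(b)}\label{pf:lower}

We use the following direct consequence of~\eqref{eq:region}.

\begin{lemma}\label{lem:linear}
Suppose that $I(Y;U)\leq\gamma I(X_k;U|Y)$ for every $k$ and every channel $P_{U|X_k}$. Then $\Dd(R')\leq\gamma R'/(1+\gamma)$ for all $R'$.
\end{lemma}

\begin{proof}
The $U_k$ in~\eqref{eq:region} are independent given $(Y,T)$. The constraints for $\mc S=\emptyset$ and $\mc S=\mc K$ therefore give
\[
\Delta\leq\sum_kI(Y;U_k|T)\leq\gamma\sum_kI(X_k;U_k|Y,T)\leq\gamma(R'-\Delta).\qedhere
\]
\end{proof}

The source has one planted coordinate. This construction and its direct-sum analysis follow work on set disjointness~\cite{BJKS04}, on the hide-and-seek problem~\cite{S14} and on sparse estimation~\cite{BGMNW16}. Put
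\[
N'=N-1,\qquad r=\frac1{64M}\leq\frac1{128},\qquad\lambda=\log\frac1r,\qquad p=\min\Big\{r,\frac1{2N'}\Big\}.
\]
We will choose two distributions $\mu,\nu$ on a binary alphabet and a number $c$ with the following properties.
\begin{enumerate}
\item[(i)] For every channel $W$, $D(\nu W\|\mu W)\leq c\,I(\xi;V)$. Here $\xi\sim\mu$ is the input, $V$ is the output, and $\mu W,\nu W$ denote output laws.
\item[(ii)] Some test on $K$ i.i.d.\ samples accepts with probability at most $r$ under $\mu$, and at least $1/2$ under $\nu$.
\end{enumerate}
Let $Y\in\{0,\ldots,N'\}$ have $\pi_y=p$ for $y\geq1$, so that $\pi_0\geq1/2$. Given $Y$, the entries $X_{k,j}$, for $k\in\mc K$ and $1\leq j\leq N'$, are independent. They have law $\nu$ if $j=Y$ and law $\mu$ otherwise. View $k$ is $X_k=(X_{k,1},\ldots,X_{k,N'})$.

\emph{Separate encoders.} Fix $P_{U|X_k}$. Apply (i) to the channel from $X_{k,j}$ to $U$ obtained by drawing the other entries from $\mu$. The entries are independent given $Y=0$, so
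\begin{align*}
I(Y;U)&\leq p\sum_{j=1}^{N'}D(P_{U|Y=j}\|P_{U|Y=0})\leq pc\sum_{j=1}^{N'}I(X_{k,j};U|Y=0)\\
&\leq pc\,I(X_k;U|Y=0)\leq2pc\,I(X_k;U|Y).
\end{align*}
Lemma~\ref{lem:linear} gives $\Dd(R')\leq2pcR'$.

\emph{Joint encoder.} Let $U_j$ indicate that the test accepts $(X_{1,j},\ldots,X_{K,j})$, and put $U=(U_1,\ldots,U_{N'})$. Then $P(U_j=1)\leq r+p\leq2r$, and so
\[
H(U)\leq Nh(2r)\leq\frac{N\log(32eM)}{32M}\leq\frac{NL}M=R.
\]
The event $\{Y\geq1,\,U_Y=1\}$ has probability at least $N'p/2$ under $P_{YU}$, and at most $2N'pr$ under $P_YP_U$. By data processing, $\phi(z)\geq z(\log z-1)$ and $\lambda\geq2\log(4e)$,
\[
\Dc(R)\geq\frac{N'p}2\Big(\log\frac1{4r}-1\Big)\geq\frac{N'p\lambda}4\geq\frac{Np\lambda}8.
\]
Therefore
\[
\Dd(R')\leq\frac{16c}{A\lambda}\,\frac{R'}R\,\Dc(R).
\]
It remains to choose $\mu$ and $\nu$ so that $16c/(A\lambda)\leq1200/\Gamma$.

\emph{Case $K\leq8\lambda$.} Let $\mu$ be Bernoulli with parameter $q=r^{1/K}$, and let $\nu$ be the point mass at $1$. Property (i) holds with $c=1/q\leq8\tau$, since $qD(\nu W\|\mu W)$ is one of the two nonnegative terms of $I(\xi;V)$. For (ii), accept when all samples equal $1$. Here $L\leq K+\lambda\leq9\lambda$, so $16c/(A\lambda)\leq1152\,\tau/M=1152/\Gamma$.

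\emph{Case $K>8\lambda$.} Let $\mu$ be uniform on $\{-1,1\}$, and let $\nu$ have mean $\theta=\sqrt{8\lambda/K}<1$. Bounding the divergence by the $\chi^2$-divergence and then using Pinsker's inequality gives
\[
D(\nu W\|\mu W)\leq\theta^2\,\E\big[\E[\xi|V]^2\big]\leq2\theta^2I(\xi;V).
\]
Thus (i) holds with $c=16\lambda/K$. For (ii), accept when the sample mean is at least $\theta/2$. By Hoeffding's inequality, both error probabilities are at most $e^{-K\theta^2/8}=r$. Here $L\leq9K/8$, so $16c/(A\lambda)=256/(AK)\leq288/M\leq288/\Gamma$. \qed

\subsection{Proof of Proposition~\ref{prop:list}}\label{pf:list}

The list $X_k$ has i.i.d.\ uniform entries, and $Y=X_{k,J}$ for a uniform position $J$ independent of $X_k$. For every $P_{U|X_k}$,
\[
I(Y;U)\leq I(Y;U|J)=\frac1m\sum_{j=1}^mI(X_{k,j};U)\leq\frac1mI(X_k;U).
\]
Since $I(X_k;U)=I(Y;U)+I(X_k;U|Y)$, Lemma~\ref{lem:linear} applies with $\gamma=1/(m-1)$. It gives $\Dd(R)\leq R/m$.

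A centralized encoder outputs the smallest label that appears on all the lists. Its complexity is at most $\log N$. By the union bound, its output differs from $Y$ with probability at most $N(m/N)^K$. Fano's inequality gives the second claim. \qed

\subsection{Proof of Theorem~\ref{th:gauss}}\label{pf:gauss}

Let $\mb H$ be obtained by stacking the matrices $\mb H_k$. Put $\mb S_k=\mb H_k^\dagger\mb H_k$ and $\mb S=\mb H^\dagger\mb H=\sum_k\mb S_k$. Take polar decompositions $\mb H=\mb V\mb S^{1/2}$ and $\mb H_k=\mb V_k\mb S_k^{1/2}$, where $\mb V$ and $\mb V_k$ are partial isometries. For every contraction $\mb C$ and every $\mb0\preceq\mb\Omega\preceq\mb I$,
\begin{equation}\label{eq:det}
|\mb I-\mb C^\dagger\mb\Omega\mb C|=|\mb I-\mb\Omega^{1/2}\mb C\mb C^\dagger\mb\Omega^{1/2}|\geq|\mb I-\mb\Omega|.
\end{equation}

By the one-encoder case of~\eqref{eq:gregion}, there is an $\mb\Omega$ with $\Dc(R)=\min\{D,\rho\}$, where
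\[
D=\log|\mb I+\mb H^\dagger\mb\Omega\mb H|,\qquad\rho=R+\log|\mb I-\mb\Omega|\geq0.
\]
Put $\mb B=\mb V^\dagger\mb\Omega\mb V$ and $\mb\Omega_k=\mb V_k\mb B\mb V_k^\dagger$. Two applications of~\eqref{eq:det} give $|\mb I-\mb\Omega_k|\geq|\mb I-\mb\Omega|$. Also $\mb H_k^\dagger\mb\Omega_k\mb H_k=\mb S_k^{1/2}\mb B\mb S_k^{1/2}$. Hence $\Delta_k(R)\geq\min\{D_k,\rho\}$, where $D_k=\log|\mb I+\mb B^{1/2}\mb S_k\mb B^{1/2}|$.

The function $\log|\mb I+\cdot\,|$ is subadditive on positive semidefinite matrices, so
\[
D=\log|\mb I+\mb B^{1/2}\mb S\mb B^{1/2}|\leq\sum_kD_k.
\]
It follows that $\Dc(R)\leq\sum_k\min\{D_k,\rho\}\leq\sum_k\Delta_k(R)\leq K\Dd(R)$.

To see that $K$ cannot be lowered, take $\mb H_k=\sqrt\gamma\,\mb I_d$ for all $k$. The constraints for $\mc S=\emptyset$ and $\mc S=\mc K$ in~\eqref{eq:gregion} give
\[
\Delta\leq\gamma\sum_k\operatorname{tr}\mb\Omega_k\leq-\gamma\sum_k\log|\mb I-\mb\Omega_k|\leq\gamma R,
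\]
so $\Dd(R)\leq\gamma R$. For the centralized encoder, fix $0<R'<R$ and take $\mb\Omega=b\mb V\mb V^\dagger$ with $b=1-e^{-R'/d}$. Then
\[
\Dc(R)\geq\min\{d\log(1+K\gamma b),\,R-R'\}.
\]
As $\gamma\to0$, the lower limit of $\Dc(R)/\Dd(R)$ is at least $Kdb/R$. This tends to $K$ as $d\to\infty$ and then $R'\to R$. \qed

\end{document}
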